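# ON THE BARRIER-PROJECTION METHOD FOR CONVEX PROBLEMS WITH CURVED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**1.** Our subject is the problem

$$\min_{x\in X}F(x),\qquad X=\{x\in E_n:\ h_i(x)\le 0,\ i\in[1:m]\},\tag{1}$$

where $F,h_i$ are convex and twice continuously differentiable on $E_n$. Put $s_i=-h_i$ and $X^0=\{x: s(x)>0\}$. Throughout, $x_0\in X^0$ and the set $Z=\{x\in X:F(x)\le F(x_0)\}$ is bounded. The optimal value is $F_*$, a prime denotes transposition, $h_x$ is the matrix with columns $\nabla h_i$, and $D(s)$ is the diagonal matrix with entries $s_i$.

The barrier-projection method [1, 2] follows the solution of

$$\dot x=f(x)=-[\nabla F+h_xv],\qquad [h_x'h_x+D(s)]\,v=-h_x'\nabla F,\qquad x(0)=x_0 .\tag{2}$$

In [1] an extra factor $D(x)$ enforces $x\ge0$; we return to it after Theorems 2 and 3. On $X^0$ it follows from (2) that

$$\nabla s_i'f=-s_iv_i,\qquad \nabla F'f=-\|f\|^2-\sum s_iv_i^2,\qquad f=-G^{-1}\nabla F,\tag{3}$$

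where $G=I+\sum \nabla h_i\nabla h_i'/s_i$. The discrete method is

$$x_{k+1}=x_k+\alpha_kf(x_k).\tag{4}$$

**Definition:** The *constraint qualification* at $x\in X$ means linear independence of the gradients of the active constraints. Steps $\alpha_k>0$ are *admissible* if all $x_k$ lie in $X^0$.

In [1], convergence of the continuous method is stated under the constraint qualification on the whole feasible set, and convergence of the discrete method for linear constraints only. For linear constraints $G$ is a Hessian, and $F(x(t))\to F_*$ with no qualification [3]. The later theory of (4) in [4, 5] also concerns linear constraints. We ask whether the two restrictions in [1] are needed when the constraints are convex but curved. Both turn out to be needed.

- For two strongly convex $C^\infty$ constraints in $E_3$, with the qualification failing at a single point, an open set of trajectories of (2) can converge to a non-optimal point (Theorem 2). This cannot happen with one constraint, nor in the plane with a linear objective (Theorem 1).
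- At a non-degenerate solution whose largest multiplier belongs to a strongly convex constraint, (4) is governed by a spectral ratio $\rho$. For $\rho<2$ a constant admissible step gives local linear convergence. For $\rho>2$, on an open set of initial points, no admissible steps do better than the rate $k^{-1/(\rho-2)}$, and this exponent is exact (Theorem 3).

Non-optimal limits are known for affine scaling [6, 7], but there they are caused by the discretization. In the convex examples of Hessian gradient flows in [8], the trajectory oscillates while its values still tend to $F_*$. Hiding an infinitely long curve in a flat function is a classical device [9], used recently in [10]. Feasible direction methods commonly deflect their steps to cope with curvature [11]; Theorem 3 measures the cost of not doing so.

We first show what a failure of (2) must look like.

**Lemma 1:** The solution of (2) exists and stays in $X^0$ for all $t\ge0$. Let $L(t)$ be its length on $[0,t]$. For each $\bar x\in X^0$ there are constants $C_1,C_2$ such that

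$$F(x(t))-F(\bar x)\le C_1e^{C_2L(t)}/t .$$

In particular, $F(x(t))\to F_*$ on every trajectory of finite length.

*Proof.* By (3), $F$ does not increase and $\|\dot x\|\le\max_Z\|\nabla F\|$. Convexity gives

$$a_i(x):=\nabla h_i(x)'(x-\bar x)+s_i(x)\ge s_i(\bar x)>0 .$$

Let $S$ bound all $s_i$ on $Z$, and put

$$W=\tfrac12\|x-\bar x\|^2+\sum s_i+\sum a_i\ln(S/s_i)\ge0 .$$

From (2) and (3),

$$\dot W=-(x-\bar x)'\nabla F+\sum\dot a_i\ln(S/s_i)\le F(\bar x)-F(x)+C_2\|\dot x\|W .$$

So $W$ is bounded on finite intervals, the $s_i$ stay away from zero there, and the solution can be continued. The estimate is trivial if $F(x(t))\le F(\bar x)$. Otherwise multiply by $e^{-C_2L}$, integrate, and use the monotonicity of $F$ and $L$. The last assertion holds because $X^0$ is dense in $X$. ∎

**Theorem 1:** If $m=1$, or if $n\le2$ and $F$ is linear, then $F(x(t))\to F_*$.

*Proof.* Let $m=1$. Then $v$ and $f$ are continuous on $Z$. Hence $\dot F$ is uniformly continuous and tends to zero. By (3), every limit point satisfies $\nabla F+v\nabla h_1=0$ and $s_1v=0$. If $v\ge0$ at one of them, it is optimal. Otherwise $v(x(t))$ is eventually below a negative constant, and $s_1\to\infty$, which is impossible.

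For $n=1$ the trajectory is monotone and Lemma 1 applies. Let $n=2$ and $F=c'x$, and suppose that a limit point $\hat x$ is not optimal. It does not maximize $F$ on $X$ either, so no active gradient at $\hat x$ is parallel to $c$. Let $\tau_i$ be $\nabla h_i$ turned through a right angle. In the plane,

$$(\det G)\,G^{-1}=I+\sum\tau_i\tau_i'/s_i .$$

Near $\hat x$, the numbers $|\tau_i'c|$ for active $i$ and $s_i$ for inactive $i$ are bounded away from zero. Therefore

$$\det G\,\|\dot x\|\le\|c\|+\sum\frac{\|\tau_i\|\,|\tau_i'c|}{s_i}\le C\Big(\|c\|^2+\sum\frac{(\tau_i'c)^2}{s_i}\Big)=-C\det G\;\dot F .$$

Once $x(t)$ is close enough to $\hat x$, the remaining decrease of $F$ is too small to carry it out of this neighborhood. So its length is finite, contrary to Lemma 1. ∎

**2.** We now write the constraint of the unit ball twice and perturb the second copy. Let $x=(y,z,w)\in E_3$ and $P=(0,0,1)$.

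**Theorem 2:** There is a $C^\infty$ function $\Psi$ with compact support such that, for every $\beta\in[0,1]$ and all sufficiently small $\varepsilon>0$, problem (1) with

$$F=z+\beta\|x\|^2,\qquad h_1=\|x\|^2-1,\qquad h_2=h_1+\varepsilon\Psi$$

has the following properties.

(a) Both constraints are strongly convex, $X^0$ is non-empty, and $F(P)\ge F_*+1/2$.

(b) On $X\setminus\{P\}$ the constraint qualification holds and (2) has finitely many equilibria.

(c) $x(t)\to P$ for all $x_0$ in a non-empty open subset of $X^0$.

For $\beta=0$ the objective is linear. For $\beta=1$ it is, up to a constant, the squared distance to the interior point $(0,-1/2,0)$.

The two surfaces will meet along a zigzag of infinite length descending to $P$. Along most of it $v_1$ and $v_2$ have opposite signs, so one constraint repels the trajectory. We arrange that both are nevertheless positive on average.

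*Proof. Construction.* For $0<z<8$ put

$$\theta=1/z,\qquad r=z^{1/6},\qquad K=e^{\sqrt\theta},\qquad p=3-\sin2\theta+r^2\cos\theta>0,$$

$$g(z)=r\sin\theta,\qquad b(z)=\frac1{Kp}.$$

For $z\le0$ put $g=b=0$. Every derivative of $b$ and of $bg$ is bounded near $0$ by a power of $\theta$ times $K^{-1}$, so these two functions are $C^\infty$.

Let $\omega(u)=e^{-1/u}$ for $u>0$ and $\omega(u)=0$ otherwise. Let $\chi=\chi_0(z)\chi_1(w)$, with smooth factors taking values in $[0,1]$, where

- $\chi_0=1$ for $z\le1/128$ and $\chi_0=0$ for $z\ge1/64$;
- $\chi_1=0$ for $w\le0$ and $\chi_1=1$ for $w\ge1/2$.

Define

$$\varphi=b(z)\,[y-\chi g(z)]+y\,[\omega(y^6-2z)+\omega(-w)].\tag{5}$$

Let $\Psi$ be $yh_1-\varphi$ times a smooth cut-off equal to $1$ for $\|x\|\le2$ and to $0$ for $\|x\|\ge3$. Near the unit ball,

$$s_2=(1+\varepsilon y)s_1+\varepsilon\varphi .\tag{6}$$

For small $\varepsilon\le1/2$, the function $h_2$ is strongly convex and $(0,-1/2,0)\in X^0$. This proves (a).

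*The edge.* Wherever the second term of (5) is non-zero, $|y|>|\chi g|$. So each term vanishes or has the sign of $y-\chi g$, and $\varphi=0$ exactly when $y=\chi g$.

Both constraints are active on the edge $\{h_1=\varphi=0\}$. Take a point of it other than $P$.

- If $y=0$, then $\varphi_y=b(z)+\omega(-2z)+\omega(-w)>0$.
- If $y\ne0$, then $0<z<1/64$, $|y|\le r<1/2$ and $w>1/2$. Hence $\varphi_y=b>0$ and $\varphi_w=0$.

In both cases the Jacobian of $(\varphi,h_1)$ with respect to $(y,w)$ equals $2w\varphi_y$. So for $w\neq0$ the gradients are independent and $z$ is a local coordinate on the edge. For $w=0$ the point is $(0,\pm1,0)$, and independence follows from $\varphi_y>0=\partial h_1/\partial y$. By (6) the qualification holds on the edge away from $P$. A single active gradient is non-zero because $X^0$ is non-empty.

An equilibrium is a critical point of $F$ on $X^0$, on one of the surfaces, or on the edge. There is at most one in $X^0$. On the sphere $F=z+\beta$ has two critical points, both non-degenerate, so it also has two on the nearby surface $h_2=0$. On the edge only $(0,\pm1,0)$ can be critical. This proves (b).

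*Motion near the edge.* Fix $\varepsilon$ and consider the open set

$$Q=\{x\in X^0:\ w>0,\ \ 0<z<z_1,\ \ s_1,s_2<K^{-5}\}.$$

Below, $z_1$ is sufficiently small, and the constants depend neither on $z_1$ nor on the trajectory.

In $Q$, (6) gives $\varphi=O(K^{-5})$, and the sign property of (5) gives $y-\chi g=O(K^{-4})$. Hence $y^6<2z$, $w>1/2$ and $\chi=1$. Thus

$$\varphi=b(z)\Delta,\qquad \Delta=y-g(z)=O(K^{-4}).$$

With $\nu=\beta+v_1+(1+\varepsilon y)v_2$, system (2) becomes

$$\dot y=-2\nu y+\varepsilon v_2(b+s_1),\qquad \dot z=-1-2\nu z+\varepsilon v_2\varphi_z,\qquad \dot w=-2\nu w.\tag{7}$$

Put $V=\|\dot x\|$. The third equation gives $|\nu|\le V$, and then the first gives $b|v_2|\le CV$. We have $g_z=O(\theta^2)$ and $b_z=O(\theta^2b)$, so $\varphi_z=O(\theta^2b)$. The second equation now yields

$$1\le C\theta^2V.\tag{8}$$

Consequently $v_1,v_2=O(KV)$, and $\dot s_i=O(K^{-4}V)$ by (3).

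Differentiating $\varepsilon b\Delta=s_2-(1+\varepsilon y)s_1$ and $s_1=1-\|x\|^2$, we find

$$\dot y=g_z\dot z+O(K^{-3}V),\qquad w\dot w=-y\dot y-z\dot z+O(K^{-4}V).\tag{9}$$

It follows that $V\le C\theta^2|\dot z|$. Now $\dot F=\dot z-\beta\dot s_1\le0$ and $|\dot s_1|<|\dot z|$, so $\dot z<0$. Together with (8) this gives

$$\dot z\le-z^4/C .\tag{10}$$

We may therefore take $\theta$ as the independent variable, with $dx/d\theta=O(1)$ and $dt/d\theta=O(\theta^2)$.

*Averaging.* Let $\xi_i=-\ln s_i$, so that $\dot\xi_i=v_i$. By (9), $dy/d\theta=r\cos\theta+O(r^7)$. Also $y=r\sin\theta+O(K^{-4})$ and $w^2=1+O(r^2)$. Then (7) and (9) give

$$\varepsilon(b+s_1)\frac{d\xi_2}{d\theta}=\frac{dy}{d\theta}-\frac yw\frac{dw}{d\theta}=r\cos\theta+r^3\sin^2\theta\cos\theta+O(r^5).$$

Since $1/(b+s_1)=Kp\,(1+O(K^{-4}))$, we obtain

$$\varepsilon\frac{d\xi_2}{d\theta}=K\big[rq_1+r^3(\tfrac12+q_2)+O(r^5)\big],\tag{11}$$

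where $q_1=(3-\sin2\theta)\cos\theta$ and $q_2=\frac12\cos2\theta+q_1\sin^2\theta$.

Next, $v_1+v_2=\nu-\beta-\varepsilon yv_2$, whence

$$\frac{d(\xi_1+\xi_2)}{d\theta}=-\varepsilon y\frac{d\xi_2}{d\theta}+O(\theta^2)=K\big[r^2(\tfrac14+q_3)+O(r^4)\big],\tag{12}$$

where $q_3=-\frac32\sin2\theta-\frac14\cos4\theta$. All three $q_j$ have mean zero; note that $q_1(\theta+\pi)=-q_1(\theta)$.

Since $\varepsilon\le1/2$ and $r$ is small, (11) and (12) imply, for both $i=1$ and $i=2$,

$$\frac{d\xi_i}{d\theta}\ge\tfrac12Kr^3+\sum_{j=1}^3Kr^jq_{ij}(\theta),$$

with trigonometric polynomials $q_{ij}$ of mean zero.

Here $\frac12Kr^3=dK/d\theta$. The functions $Kr^j$ increase with $\theta$. By the second mean value theorem, the integral of the sum from $\theta_0$ to $\theta$ is therefore $O(Kr)$, with $K$ and $r$ taken at $\theta$. As long as the trajectory stays in $Q$,

$$\xi_i(\theta)\ge\xi_i(\theta_0)-K(\theta_0)+\tfrac12K(\theta).\tag{13}$$

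*The trap.* Let $x_0$ belong to the open set $\{x\in Q:\ s_1,s_2<e^{-K}\}$. This set is non-empty, because points of the edge are limits of points of $X^0$.

Suppose the trajectory first leaves $Q$ at a finite time. Up to that time, (13) gives $s_i\le e^{-K/2}\le K^{-6}$. By Lemma 1 the exit point is in $X^0$, so it has $z>0$. It also has $z<z_1$, $w\ge1/2$ and $s_i\le K^{-6}$. Thus it lies in $Q$, a contradiction.

So the trajectory remains in $Q$. By (10), $z\to0$, and hence $x(t)\to P$. ∎

The trap is very thin, and $\Psi$ is not analytic. The example nevertheless has a consequence for regular problems.

**Corollary:** Fix $x_0$ as in (c). For every $T$ there are arbitrarily small constants $\eta$ such that, with $h_2+\eta$ in place of $h_2$, the qualification holds on all of $X$ and $F(x(T))>F_*+1/2$.

*Proof.* By Sard's theorem, choose $-\eta$ to be a regular value of $h_2$ on the unit sphere. For $\eta=0$ we have $F(x(T))>F(P)\ge F(0,-1/2,0)+1/2$. This persists for small $\eta$ by continuous dependence. ∎

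Thus, even under the qualification, the time needed by (2) cannot be bounded in terms of the initial slacks, the diameter of $X$, strong convexity and bounds on derivatives.

The example also applies to system (3) of [1]. The substitution $\tilde x^j=(R+x^j/2)^2$ carries (2) exactly into that system, with its factor $D(\tilde x)$. As $R\to\infty$, the map $x^j\mapsto(\tilde x^j-R^2)/R$ tends to the identity in $C^2$ on compact sets. So for $\beta=1$ and large $R$, all three functions are strongly convex in $\tilde x$ on a convex neighborhood of the feasible set. The qualification in Theorem 1 of [1] therefore cannot be waived at even one point.

**3.** We turn to (4), where curvature does harm without any degeneracy. In Lemma 2 and Theorem 3 we assume that:

- $F,h_i\in C^3$;
- the qualification holds at a solution $x_*$, and the multipliers of all active constraints are positive;
- $h_1$ is active, has the largest multiplier $\lambda$, and is strongly convex with constant $\sigma$.

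The matrix in (2) is then nonsingular at $x_*$. So $f$ and $v$ are $C^2$ in a full neighborhood of $x_*$, the vector $v(x_*)$ consists of the multipliers, and $f(x_*)=0$. Let $-B$ be the Jacobian matrix of $f$ at $x_*$.

**Lemma 2:** The eigenvalues of $B$ are real and positive. Each active gradient $\nabla h_i(x_*)$ is a left eigenvector with eigenvalue $v_i(x_*)$.

*Proof.* The second assertion follows by differentiating the first identity of (3). It shows that the subspace $Y$ orthogonal to the active gradients is invariant under $B$.

Let $G_0$ be $G$ without its active terms. Then $G_0f=-\nabla F-\sum v_i\nabla h_i$, with summation over the active $i$. Differentiation gives $u_1'G_0Bu_2=u_1'Hu_2$ for $u_1,u_2\in Y$, where $H$ is the Hessian of the Lagrangian. Both $G_0$ and $H$ are positive definite, so the eigenvalues of $B$ on $Y$ are real and positive. ∎

Let $\kappa$ be the least eigenvalue of $B$, and put $\rho=\lambda/\kappa$.

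**Theorem 3:** Under these assumptions the following hold. In (a) and (b), $x_0$ is any point whose trajectory (2) tends to $x_*$.

(a) If $\rho<2$, every sufficiently small constant step is admissible, and $x_k\to x_*$ linearly.

(b) If $\rho>2$ and $0<q<1/(\rho-2)$, there are admissible steps of the form $\alpha_k=a/(k+k_0)$ for which $\|x_k-x_*\|=O(k^{-q})$.

(c) If $\rho>2$, every neighborhood of $x_*$ contains a non-empty open set of points $x_0\in X^0$ whose trajectories tend to $x_*$ and for which every admissible choice of steps satisfies

$$\|x_k-x_*\|\ge c\,k^{-1/(\rho-2)},\qquad k\ge1 .$$

The constant $c>0$ does not depend on the steps.

*Proof.* Put $x_*=0$ and $t_k=\alpha_0+\dots+\alpha_{k-1}$. For any positive $\kappa_1<\kappa$ there is a scalar product, with norm $|\cdot|$, in which $\langle x,Bx\rangle>\kappa_1|x|^2$ for $x\ne0$. In a small ball $U$ of this norm, and for small $\alpha$,

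$$\langle x,f(x)\rangle\le-\kappa_1|x|^2,\qquad |x+\alpha f(x)|\le e^{-\kappa_1\alpha}|x|.\tag{14}$$

In particular, trajectories starting in $U$ tend to $0$.

*Parts (a) and (b).* Take $\lambda_1>\lambda$. Shrink $U$ so that $1-\alpha v_i\ge e^{-\lambda_1\alpha}$ on it for all $i$ and small $\alpha$.

As the largest step tends to zero, the Euler polygons converge to the trajectory on finite intervals. So they reach $U$ in bounded time without leaving $X^0$, and with slacks bounded away from zero. From then on (14) gives $|x_k|\le Ce^{-\kappa_1t_k}$. While the slacks are positive, Taylor's formula and (3) give

$$s_i(x_{k+1})\ge e^{-\lambda_1\alpha_k}s_i(x_k)-C\alpha_k^2e^{-2\kappa_1t_k}.$$

The total subsequent decrease of $e^{\lambda_1t_k}s_i(x_k)$ is thus at most $C\Sigma$, where

$$\Sigma=\sum_k\alpha_k^2e^{(\lambda_1-2\kappa_1)t_k}.$$

So the steps are admissible when $\Sigma$ is small.

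If $\rho<2$, choose $\lambda_1<2\kappa_1$. A constant step $\alpha$ gives $\Sigma=O(\alpha)$, which proves (a).

If $\rho>2$, choose $a,\kappa_1,\lambda_1$ with $a\kappa_1\ge q$ and $a(\lambda_1-2\kappa_1)<1$. Then $t_k=a\ln(1+k/k_0)+O(1)$ uniformly in $k_0\ge1$, and $\Sigma=O(1/k_0)$. Taking $k_0$ large proves (b).

*Part (c).* For any admissible steps, strong convexity gives

$$0<s_1(x_{k+1})\le(1-\alpha_kv_1(x_k))\,s_1(x_k)-\tfrac\sigma2\|x_{k+1}-x_k\|^2 .$$

Hence $\alpha_kv_1(x_k)<1$. Put $\Xi_k=\sum_{j<k}\alpha_jv_1(x_j)$ and $d=\sqrt{s_1(x_0)}$. Using $1-u\le e^{-u}$ and summing, we get

$$\sum_k e^{\Xi_{k+1}}\|x_{k+1}-x_k\|^2\le 2d^2/\sigma.\tag{15}$$

Fix $\kappa_1\in(\kappa/2,\kappa)$ and $\mu\in(\kappa,\lambda/2)$, and shrink $U$ so that $v_1\ge2\mu$ on it. Let $x(t)$ now denote the polygon with vertices $x(t_k)=x_k$. Until it leaves $U$, (15) gives $\|x_{k+1}-x_k\|\le Cd\,e^{-\mu t_{k+1}}$. Therefore

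$$\dot x=f(x)+O(d\,e^{-\mu t}),$$

and (14) yields $|x(t)|\le C(|x_0|+d)e^{-\kappa_1t}$. If $|x_0|+d$ is small, the polygon never leaves $U$.

Let $l$ be a left eigenvector of $B$ with eigenvalue $\kappa$. Then

$$\frac{d}{dt}\big(e^{\kappa t}\,l'x\big)=e^{\kappa t}\,O\big(|x|^2+d\,e^{-\mu t}\big).$$

The total variation of $e^{\kappa t}l'x$ is thus at most $C_0(|x_0|^2+d)$, with $C_0$ independent of $x_0$ and of the steps. Suppose that

$$|l'x_0|>C_0(|x_0|^2+d).\tag{16}$$

Then $|x_k|\ge ce^{-\kappa t_k}$, and by (14), $\|x_{k+1}-x_k\|\ge c\,\alpha_ke^{-\kappa t_{k+1}}$.

Since $\alpha_k<1/(2\mu)$ and $v_1(x_k)=\lambda+O(e^{-\kappa_1t_k})$, we also have $\Xi_k=\lambda t_k+O(1)$. With $\gamma=\lambda-2\kappa>0$, inequality (15) now gives $\sum\alpha_j^2e^{\gamma t_{j+1}}\le C$. By the Cauchy inequality,

$$\frac2\gamma\big(e^{\gamma t_k/2}-1\big)\le\sum_{j<k}\alpha_je^{\gamma t_{j+1}/2}\le C\sqrt k .\tag{17}$$

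So $e^{\gamma t_k}\le Ck$ and $|x_k|\ge ck^{-\kappa/\gamma}$, where $\kappa/\gamma=1/(\rho-2)$.

It remains to satisfy (16). Since $\kappa\ne\lambda$, Lemma 2 shows that $l$ is not parallel to $\nabla h_1(0)$. By the qualification, the active slacks are part of a local coordinate system. So there is a smooth curve issuing from $0$ on which $s_1=0$ and the other slacks are positive, and whose initial tangent is not orthogonal to $l$. Its points near $0$ satisfy (16) with $d=0$. By continuity, so do all points of $X^0$ sufficiently close to one of them. ∎

The case $\rho>2$ is not exceptional. By Lemma 2 it occurs whenever $\lambda$ exceeds twice another active multiplier. It also occurs with one constraint. If we minimize a coordinate over the disc $h_1=(\|x\|^2-1)/20\le0$, then $\lambda=10$ and $\kappa=1$. From the points in (c), at least $c\,\delta^{-8}$ admissible steps are then needed to come within a small distance $\delta$ of the solution.

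When the curvature vanishes at the solution, even a power rate can be lost.

**Theorem 4:** Let $x=(y,w)\in E_2$, $F=w$, $m=1$ and $h_1=y^4-w$. For every $x_0\in X^0$ with $0<|y_0|\le1/4$ there is $c>0$ such that every admissible choice of steps satisfies

$$F(x_k)-F_*\ge c/\ln^2k,\qquad k\ge2.$$

*Proof.* Here $F_*=0$ and $v=1/(1+16y^6+s_1)>0$. Put $\tau_k=\alpha_kv(x_k)$ and $T_k=\sum_{j<k}\tau_j$. Since $(y+u)^4-y^4-4y^3u\ge2y^2u^2$, we have

$$y_{k+1}=y_k(1-4\tau_ky_k^2),\qquad 0<s_1(x_{k+1})\le(1-\tau_k)s_1(x_k)-32\tau_k^2y_k^8 .$$

So $\tau_k<1$ and $|y_k|$ decreases. From $(1-u)^{-2}\le1+4u$ on $[0,1/4]$ we get $y_k^{-2}\le y_0^{-2}+16T_k$.

As in (15), $\sum\tau_k^2y_k^8e^{T_{k+1}}\le C$, and hence $\sum\tau_k^2e^{T_{k+1}/2}\le C$. As in (17), $e^{T_k/2}\le Ck$. Therefore $F(x_k)>y_k^4\ge c/\ln^2k$. ∎

The proof of Theorem 3 uses only the smoothness of $f$ and $v$, the first identity of (3), and Lemma 2. These remain valid for the method of [1] with the factor $D(x)$ when $x_*>0$: one replaces $I$ by $D(x)^{-1}$ in $G$. So Theorem 3 holds in that case too.

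## R e f e r e n c e s

1. Yu. G. Evtushenko. Algorithms for solving non-linear programming problems. Optimization Techniques, IFIP Technical Conference (Novosibirsk, 1974), Springer, 1975.
2. Yu. G. Evtushenko, V. G. Zhadan. A relaxation method for solving problems of non-linear programming. USSR Comput. Math. Math. Phys., 1977, 17, No. 4.
3. F. Alvarez, J. Bolte, O. Brahic. Hessian Riemannian gradient flows in convex programming. SIAM J. Control Optim., 2004, 43, 477–501.
4. P. Tseng, I. M. Bomze, W. Schachinger. A first-order interior-point method for linearly constrained smooth optimization. Math. Program., 2011, 127, 399–424.
5. I. M. Bomze, P. Mertikopoulos, W. Schachinger, M. Staudigl. Hessian barrier algorithms for linearly constrained optimization problems. SIAM J. Optim., 2019, 29, 2100–2127.
6. R. J. Vanderbei. Affine-scaling trajectories associated with a semi-infinite linear program. Math. Oper. Res., 1995, 20, 163–174.
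7. W. F. Mascarenhas. The affine scaling algorithm fails for stepsize 0.999. SIAM J. Optim., 1997, 7, 34–46.
8. J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. Math. Program., 2022, 195, 553–603.
9. J. Palis, W. de Melo. Geometric Theory of Dynamical Systems. Springer, 1982.
10. I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004, 2026.
11. E. R. Panier, A. L. Tits, J. N. Herskovits. A QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization. SIAM J. Control Optim., 1988, 26, 788–811.
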